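# Order-Optimal Communication Trees for Current Sharing in DC Microgrids

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consensus-based sliding mode control achieves current sharing and voltage balancing in a Direct Current (DC) microgrid over any connected communication graph, in particular over a tree. This paper determines how fast the best tree is. We consider the sliding dynamics of $n$ Distributed Generation Units (DGUs) with constant current loads, resistive-inductive lines and uniformly bounded per-unit parameters, under a fixed bound on the sum of the consensus gains at each DGU. The smallest time constant attainable with a tree is, up to constant factors, $n+1/\lambda_2+t_*$. Here $\lambda_2$ is the spectral gap of the electrical network and $t_*$ is an explicit charge dispersion time. A binary tree with equal gains attains this order, and it is computed from the line resistances and the DGU ratings in expected polynomial time. Copying the electrical network gives order $1/\lambda_2^2$, and the best unrestricted graph gives $1/\lambda_2$. On uniform feeders and square meshes a tree matches all-to-all communication up to a constant, whereas on some radial networks every tree loses a factor $\log n$.

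*Index Terms*—DC microgrids, Current sharing, Communication topology, Sliding dynamics, Vector balancing.

## I. INTRODUCTION

The sources of a DC microgrid are expected to share the demand in proportion to their ratings, while a weighted average of the voltages stays at its reference. Distributed controllers obtain this by exchanging current measurements. Two graphs then act on the same nodes. The electrical one is given, and the communication one is chosen by the designer.

Cucuzzella, Trip, De Persis, Cheng, Ferrara and van der Schaft [1] couple a consensus protocol to the voltages through a sliding manifold. They prove exponential convergence for unequal ratings, inductive lines and *every* connected undirected communication graph. The two graphs need not be related, and their simulations use a communication tree, the sparsest possible choice. This freedom raises a question: *which tree should be used, and how much speed is lost by using only $n-1$ links?*

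### A. Literature review

No rate of convergence is given in [1]. The closest analysis is by Tucci *et al.* [2], who show that a related scheme is governed by a weighted product of the two Laplacians. For unequal ratings they impose a commutation condition, which holds when the communication graph copies the lines. For equal ratings they observe that the topology could be chosen to optimize performance.

The influence of the topology is examined through a sensitivity study in [3]. It is optimized numerically in [4], using algebraic connectivity, and in [5], using dissipativity. For frequency control, [6] relates performance to the two Laplacian spectra and finds empirically that few links suffice. To our knowledge, no earlier work gives the optimal order of the convergence time over communication trees for a general electrical network.

Treating the two graphs separately cannot give this order. It bounds the time constant by the product of the two inverse spectral gaps. A tree with bounded degrees and gains has gap $O(1/n)$, see [7], so this bound is never better than $n/\lambda_2$.

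### B. Main contributions

We show that, for a well chosen tree, the two time scales add instead of multiplying. Under Assumption 1 (bounded parameters), and with total gain at most $\gamma$ at each DGU, the time constant $\tau$ of the sliding dynamics satisfies

$$
\min_{\text{trees and gains}}\tau\ \asymp\ \frac1{\lambda_2}+\frac1\gamma\Big(n+\frac1{\lambda_2}+t_*\Big). \tag{1}
$$

The constants are independent of $n$, of $\gamma$ and of the electrical topology. The time $t_*$ depends only on the line resistances and is at most $2\log n/\lambda_2$.

The upper bound is constructive and uses at most three links per DGU. Instead of following the lines, it makes every subtree a representative sample of the whole microgrid. The lower bound covers all trees, with arbitrary degrees and unequal gains.

The construction uses pivotal sampling [8], the Gram–Schmidt walk [9] with the augmentation of [10], and a Gaussian matrix inequality [11]. The lower bound uses spectral embeddings, as in [12].

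### C. Outline

Section II recalls the model and Section III formulates the design problem. The tree is constructed in Section IV and shown to be order-optimal in Section V. Section VI treats examples, and Section VII concludes.

## II. DC MICROGRID MODEL

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the set of DGUs, and let $\mathcal B$ be the incidence matrix of the lines. The model of [1] is

$$
\begin{aligned}
L_t\dot I_t&=-R_tI_t-V+u, &\qquad C_t\dot V&=I_t+\mathcal BI-I_L,\\
L\dot I&=-\mathcal B^TV-RI, & \dot\theta&=-\mathcal L_cWI_t .
\end{aligned}\tag{2}
$$

Here $I_t$, $V$, $I$ and $\theta$ are the generated currents, voltages, line currents and controller states, and the demand $I_L$ is constant. The matrices $L_t,R_t,C_t,L,R$ and $W=\operatorname{diag}(w_i)$ are positive diagonal. The matrix $\mathcal L_c$ is the Laplacian of a connected undirected communication graph with gains $\gamma_{ij}>0$.

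Write $P=W^{-1}$, and let $p=P\mathbb 1$ be the vector of ratings. With $\mathbb 1^T\theta(0)=0$, the input $u$ is used to enforce the manifold

$$P(V-V^\star)=\theta .\tag{3}$$

We take the state to be on (3) and do not study the reaching phase. The steady state on (3) achieves proportional current sharing and voltage balancing [1].

Let a tilde denote the deviation from this steady state. Then $\tilde V$ lies in $\mathcal F=\{f:p^Tf=0\}$, and $P\dot{\tilde V}=-\mathcal L_cW\tilde I_t$. Hence $\tilde I_t+P\mathcal L_c^+P\dot{\tilde V}$ is a multiple of $p$, where $+$ denotes the pseudoinverse. Let the columns of $U$ be an orthonormal basis of $\mathcal F$, and write $\tilde V=Ux$. The sliding dynamics become

$$
M\dot x=B\tilde I,\qquad L\dot{\tilde I}=-B^Tx-R\tilde I, \tag{4}
$$

with $B=U^T\mathcal B$ and $M=U^T(C_t+P\mathcal L_c^+P)U$.

*Assumption 1:* (**Bounded parameters**) In per-unit values, for some $\kappa\ge1$:

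1. all $w_i$, $C_{ti}$ and $L_{ij}/R_{ij}$ lie in $[1/\kappa,\kappa]$;
2. $\sum_j1/R_{ij}\le\kappa$ at every DGU $i$;
3. the lines with $R_{ij}\le\kappa$ connect all DGUs.

The topology is otherwise arbitrary, and any number of weak lines is allowed. Assumption 1 is in force throughout. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $\kappa$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. For symmetric matrices this refers to the semidefinite order. The identity matrix is $\mathbb I$, and $x(S)=\sum_{i\in S}x_i$.

The conductance matrix $Y=\mathcal BR^{-1}\mathcal B^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2\kappa$ and orthonormal eigenvectors $\phi_k$. For a map $G$ from $\mathcal V$ to a Euclidean space, let

$$\mathcal E(G)=\sum_{\text{lines }ij}|G_i-G_j|^2/R_{ij}.$$

For $f\in\mathcal F$ we have $f^TPf=\min_c\sum_ip_i(f_i-c)^2$, and therefore

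$$\|f\|^2\lesssim\mathcal E(f)/\lambda_2,\qquad f\in\mathcal F. \tag{5}$$

This is sharp. The vector $f^\circ\in\mathcal F$ obtained by adding a constant to $\phi_2$ has $\|f^\circ\|\ge1$ and $\mathcal E(f^\circ)=\lambda_2$.

## III. THE COMMUNICATION DESIGN PROBLEM

Topologies can only be compared at a common level of gain. We bound the gain with which each DGU integrates its own weighted current.

*Definition 1:* (**Admissible graph, time constant**) Fix $\gamma>0$. A communication graph is *admissible* if $\sum_j\gamma_{ij}\le\gamma$ for all $i$. Its *time constant* is $\tau=-1/\max\operatorname{Re}s$, where $s$ ranges over the eigenvalues of (4).

*Objective 1:* (**Fastest tree**) Minimize $\tau$, up to a factor depending only on $\kappa$, over all admissible trees.

The communication graph enters through the quantity

$$
J=J(\mathcal L_c)=\max_{0\ne f\in\mathcal F}\frac{(Pf)^T\mathcal L_c^+Pf}{\mathcal E(f)} .\tag{6}
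$$

*Lemma 1:* (**Time constant**) System (4) is exponentially stable, and $\tau\asymp1/\lambda_2+J$.

*Proof:* Let $\tau_0=\max_{x\ne0}x^TMx/x^TBR^{-1}B^Tx$. By (5) and its sharpness, $\tau_0\asymp1/\lambda_2+J\gtrsim1$.

An eigenvector $(x,y)$ of (4) has $y\ne0$, because $B^T$ is injective. Its eigenvalue satisfies

$$s^2y^*Ly+s\,y^*Ry+y^*B^TM^{-1}By=0.$$

A nonreal eigenvalue thus has $\operatorname{Re}s=-y^*Ry/(2y^*Ly)\le-1/(2\kappa)$. A real number $-\sigma$ with $\sigma<1/\kappa$ is an eigenvalue exactly when

$$\Delta(\sigma)=B(R-\sigma L)^{-1}B^T-\sigma M$$

is singular. This matrix is positive definite for $\sigma<\min\{1/\tau_0,1/\kappa\}$. Stability follows, together with $\tau\le\max\{\tau_0,2\kappa\}\lesssim\tau_0$.

If $\tau_0\ge4\kappa$, then $\Delta(2/\tau_0)\preceq2BR^{-1}B^T-2M/\tau_0$ is not positive definite. So $\Delta$ is singular somewhere in $(0,2/\tau_0]$, and $\tau\ge\tau_0/2$. If $\tau_0<4\kappa$, we use that the eigenvalues sum to $-\sum R_{ij}/L_{ij}$. Their mean is at least $-\kappa$, so $\tau\ge1/\kappa\gtrsim\tau_0$. ∎

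We will use the Cauchy–Schwarz inequality in the form

$$(x^Ty)^2\le(x^T\mathcal L_c^+x)(y^T\mathcal L_cy),\qquad x\perp\mathbb 1. \tag{7}$$

*Lemma 2:* (**Two benchmarks**)

1. Every admissible graph has $J\gtrsim1/(\gamma\lambda_2)$. The complete graph with gains $\gamma/n$ attains this order.
2. If $\mathcal L_c\preceq\kappa\gamma Y$, then $J\gtrsim1/(\gamma\lambda_2^2)$. The choice $\mathcal L_c=\gamma Y/\kappa$ attains this order.

*Proof:* Apply (7) with $x=Pf^\circ$ and $y=f^\circ$, using $\mathcal L_c\preceq2\gamma\mathbb I$ in the first case and $\mathcal L_c\preceq\kappa\gamma Y$ in the second. The upper bounds follow from $J\lesssim\|\mathcal L_c^+\|/\lambda_2$, a consequence of (5). ∎

The second case includes every admissible graph whose links run along lines with $R_{ij}\le\kappa$.

### A. The dispersion time

For a nonnegative vector $a$ with decreasing rearrangement $a_{(1)}\ge a_{(2)}\ge\cdots$, let $\|a\|_{1,\infty}=\max_s s\,a_{(s)}$.

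*Definition 2:* (**Dispersion time**) Let

$$h_i(t)=(e^{-tY})_{ii}-\frac1n=\sum_{k\ge2}e^{-t\lambda_k}\phi_k(i)^2 .$$

The *dispersion time* is $t_*=\min\{t\ge0:\|h(t)\|_{1,\infty}\le1\}$.

To interpret this, replace the DGUs by unit capacitors and the lines by their resistances, and put a unit charge on node $i$. Then $h_i(t)$ is the excess charge remaining there at time $t$. From time $t_*$ on, for every $s$, fewer than $s$ nodes have an excess above $1/s$.

Since $\|h(t)\|_{1,\infty}\le\sum_{k\ge2}e^{-t\lambda_k}$ and $\sum_{k\ge2}k^{-2}<1$, we have

$$t_*\le2\max_{k\ge2}\frac{\log k}{\lambda_k}. \tag{8}$$

We set $\Lambda=n+1/\lambda_2+t_*$.

*Lemma 3:* (**Numbering**) The DGUs can be numbered so that, for every $G$,

$$\sum_{i<n}|G_i-G_{i+1}|^2\le6\kappa\,\mathcal E(G). \tag{9}$$

Moreover, $\Lambda\lesssim n^2$.

*Proof:* We use the classical traversal behind Sekanina's theorem [13]. Walk depth first around a spanning tree of lines with $R_{ij}\le\kappa$, traversing each line twice. List nodes of even depth at their first visit and nodes of odd depth at their last visit.

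Every second step starts at odd depth, and such a step is immediately preceded or followed by a listing. Consecutive listed nodes are therefore at most three steps apart, and Cauchy–Schwarz gives (9). Comparison with the path gives $\lambda_k\gtrsim(k-1)^2/n^2$, so $\Lambda\lesssim n^2$ by (8). ∎

We use this numbering from now on. An *interval* is a set of consecutive indices.

*Lemma 4:* (**Cut-off**) Let $F:\mathcal V\to\mathbb R^n$, $a\in\mathbb R^n_{\ge0}$ and $\lambda,k>0$ satisfy

$$|F_i|^2\le a_i,\qquad\Big|\sum_jY_{ij}F_j\Big|^2\le\lambda^2a_i,\qquad\|a\|_{1,\infty}\le k .$$

For $r>0$, let $G_i$ have the direction of $F_i$ and the length $\min\{(|F_i|-r)_+,r\}$. Then $\sum_i|G_i|^2\le k$ and $\mathcal E(G)\le2\lambda k$.

*Proof:* The support of $G$ has $s\le k/r^2$ nodes, which gives the first claim. The map taking $F_i$ to $G_i$ is continuous and piecewise smooth, and its Jacobian is symmetric with eigenvalues in $[0,1]$. Integrating along a segment gives $|G_i-G_j|^2\le\langle G_i-G_j,F_i-F_j\rangle$. Hence

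$$
\mathcal E(G)\le\sum_i\Big\langle G_i,\sum_jY_{ij}F_j\Big\rangle\le r\lambda\sum_{v=1}^{s}\sqrt{k/v}\le2r\lambda\sqrt{ks}\le2\lambda k. \qquad∎
$$

## IV. A BALANCED COMMUNICATION TREE

In this section all gains equal one, and we construct a binary tree with $J\lesssim\Lambda$.

The tree is built by recursive splitting, starting from $S=\mathcal V$. In a nonempty set $S$ we choose a root and divide the remaining nodes into two possibly empty sets $S^+$ and $S^-$. Their roots are linked to the root of $S$. Let $z_S=\mathbb 1_{S^+}-\mathbb 1_{S^-}$.

*Lemma 5:* (**Reduction to splits**) For $x\perp\mathbb 1$,

$$x^T\mathcal L_c^+x\le6\|x\|^2+2\sum_S(z_S^Tx)^2 .$$

*Proof:* The flow induced by $x$ on the link above the root of $S$ is $x(S)$. Hence $x^T\mathcal L_c^+x=\sum_Sx(S)^2$. If $i$ is the root of $S$, then

$$
x(S^+)^2+x(S^-)^2=\tfrac12(x(S)-x_i)^2+\tfrac12(z_S^Tx)^2\le\tfrac34x(S)^2+\tfrac32x_i^2+\tfrac12(z_S^Tx)^2 .
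$$

Sum over $S$ and use $x(\mathcal V)=0$. ∎

The splits will be random. A random vector $\xi$ has *proxy* $\Sigma\succeq0$ if $\mathbb E\,e^{\langle\xi,y\rangle}\le e^{y^T\Sigma y/2}$ for all $y$. We use three published results, in which $c$ is an absolute constant.

* **(F1)** [9, Thm. 1.3] Given vectors $b_i$ of norm at most one, a polynomial-time randomized algorithm returns signs $\epsilon_i$ such that $\sum_i\epsilon_ib_i$ has proxy $40\,\mathbb I$.
* **(F2)** (Talagrand's comparison theorem [14, Sec. 8.6]) Let $X$ be a random matrix and $\Gamma$ a centered Gaussian matrix. If $\mathbb E\,e^{\langle X,A\rangle}\le\mathbb E\,e^{\langle\Gamma,A\rangle}$ for all $A$, then $\mathbb E\|X\|\le c\,\mathbb E\|\Gamma\|$.
* **(F3)** [11, Cor. 2.2, Lem. 2.5] A centered Gaussian matrix $\Gamma$ with at most $n$ rows and columns, whose entries have covariance matrix $\operatorname{Cov}\Gamma$, satisfies
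$$\mathbb E\|\Gamma\|\le c\big(\|\mathbb E\Gamma\Gamma^T\|^{1/2}+\|\mathbb E\Gamma^T\Gamma\|^{1/2}+\|\operatorname{Cov}\Gamma\|^{1/2}\log^{3/2}n\big).$$

*Lemma 6:* (**Random selection**) Consider at most $n$ independent random vectors $\xi_a$, of dimension at most $n$, with proxies $\Sigma_a$. Suppose that $\Omega\succ0$ satisfies, for all $a$,

$$\sum_{a'}\Sigma_{a'}\lesssim\Omega,\qquad\operatorname{tr}(\Omega^{-1}\Sigma_a)\lesssim1,\qquad\Sigma_a\log^3n\lesssim\Omega .$$

Then $\sum_a\xi_a\xi_a^T\lesssim\Omega$ with probability at least $1/2$.

*Proof:* Let $X$ have the columns $\Omega^{-1/2}\xi_a$. Let $\Gamma$ have independent centered Gaussian columns with covariances $\Omega^{-1/2}\Sigma_a\Omega^{-1/2}$. The three hypotheses bound the three terms in (F3). By (F2), $\mathbb E\|X\|\lesssim1$, and Markov's inequality concludes. ∎

Let $N=2^{j_0}$ be the largest power of two not exceeding $\min\{\sqrt\Lambda,n/2\}$. By Lemma 3,

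$$N^2\asymp\Lambda\ge n. \tag{10}$$

Suppose that a set $Q$ has $\lesssim1$ elements in every interval of length less than $2N$. Then $|Q|\lesssim n/N$, and for every $G$ and every $f\in\mathcal F$,

$$
\sum_{i\in Q}|G_i|^2\lesssim\frac1N\sum_{i\in\mathcal V}|G_i|^2+N\mathcal E(G),\qquad\sum_{i\in Q}f_i^2\lesssim N\mathcal E(f). \tag{11}
$$

To see this, partition $\mathcal V$ into intervals with lengths in $[N,2N)$. For $i,i'$ in one such interval $A$,

$$|G_i|^2\le2|G_{i'}|^2+4N\sum_{l,l+1\in A}|G_l-G_{l+1}|^2.$$

Averaging over $i'$, summing and using (9) gives the first inequality. The second follows from (5) and (10). In particular, (11) holds for singletons.

### A. Upper levels: interleaving the DGUs

*Lemma 7:* (**First $j_0$ levels**) The splits at depths $0,\dots,j_0-1$ can be chosen so that each of the $N$ resulting sets satisfies (11), and

$$\sum_{S\text{ at depth}<j_0}(z_S^TPf)^2\lesssim\Lambda\,\mathcal E(f),\qquad f\in\mathcal F .$$

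*Proof:* We maintain, for every set $S$ at depth $j$ and every interval $A$, the invariant

$$|p(S\cap A)-2^{-j}p(A)|\le9\kappa. \tag{12}$$

It holds at depth $0$, and it passes trivially from an empty set to its two empty halves. At depth $j_0$ it implies the hypothesis of (11).

*Step 1: rounding a batch.* Given an ordered batch of nodes and a bias $b\in[-1,1]$, there are random signs $z_i$ of mean $b$ such that all prefix sums of $p_i(z_i-b)$ have modulus at most $2\kappa$. This is the pivotal method [8], which we recall.

Start from $z_i=b$. While at least two coordinates lie in $(-1,1)$, take the first two. Move them along the line that preserves $\sum p_iz_i$ to one of the two ends of the feasible segment, with probabilities giving a step of mean zero. Round a last fractional coordinate without bias. A prefix sum is unchanged while the prefix contains two fractional coordinates. Afterwards at most one of its coordinates changes, which proves the bound.

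*Step 2: splitting a set.* Let the first node of $S$ be its root, and let $i_1<\dots<i_q$ be the other nodes. Cut this list into batches of $\lceil2\kappa^2\rceil$ nodes, leaving possibly one shorter batch at the end. A full batch has total rating at least $2\kappa$. Write $\sigma_v=\sum_{v'\le v}p_{i_{v'}}z_{i_{v'}}$, and call its value at the end of a batch the *carry*. The initial carry is zero.

Round the batches in order. For a full batch, use as bias minus the preceding carry divided by the rating of the batch. For the shorter batch, use bias zero. By induction, the carry after each full batch has modulus at most $2\kappa$, so the next bias lies in $[-1,1]$. This carry also has mean zero given the earlier batches. Furthermore, $|\sigma_v|\le4\kappa$ for all $v$.

The signs define $S^\pm$. The signed rating of any interval has modulus at most $8\kappa$. The error in (12) at depth $j+1$ is therefore at most $(9\kappa+\kappa+8\kappa)/2=9\kappa$.

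*Step 3: a proxy.* Given the earlier batches, the mean of $\sigma_v$ is a deterministic multiple of the preceding carry. Thus, for $v$ in batch number $t$, the variable $\sigma_v$ has mean zero given the batches up to $t-2$.

For fixed $y$, the contributions of the even batches to $\sum_v\sigma_vy_v$ are consequently martingale differences, and so are those of the odd batches. Each contribution is $\lesssim$ the Euclidean norm of $y$ on its batch. Hoeffding's lemma and Cauchy–Schwarz show that $(\sigma_v)$ has a proxy $\lesssim\mathbb I$.

Let $A_v=\{i_v,\dots,i_{v+1}-1\}$, with $i_{q+1}=n+1$, and put $\xi_S=\sum_v\sigma_v\mathbb 1_{A_v}\in\mathbb R^n$. By (12), $|A_v|\lesssim2^j$. Hence $\xi_S$ has a proxy $\Sigma_S\lesssim\sum_v\mathbb 1_{A_v}\mathbb 1_{A_v}^T$, for which

$$\|\Sigma_S\|\lesssim2^j,\qquad\operatorname{tr}\Sigma_S\lesssim n .$$

*Step 4: selecting a level.* Fix the splits at depths less than $j$. Let $\Pi_j$ be the orthogonal projector onto the span of their vectors $\xi_S$, so that $\operatorname{rank}\Pi_j<2^j$. Split the sets at depth $j$ independently, and take

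$$\Omega=2^jN\,\Pi_j+N^2(\mathbb I-\Pi_j)\succeq2^jN\,\mathbb I .$$

The hypotheses of Lemma 6 hold. Indeed, $\sum_S\Sigma_S\lesssim4^j\mathbb I\preceq\Omega$, and

$$\operatorname{tr}(\Omega^{-1}\Sigma_S)\lesssim\frac{4^j}{2^jN}+\frac n{N^2}\lesssim1,\qquad\Sigma_S\lesssim\frac\Omega N,\qquad\log^3n\lesssim N .$$

Choose an outcome with $\sum_S\xi_S\xi_S^T\lesssim\Omega$. Multiplying on both sides by $\Pi_{j+1}$ gives

$$\sum_{S\text{ at depth }j}\xi_S\xi_S^T\lesssim2^jN\,\Pi_j+N^2(\Pi_{j+1}-\Pi_j).$$

On summing over $j<j_0$, the first terms form a geometric series and the second terms telescope. The total is $\lesssim N^2\mathbb I$.

Finally, summation by parts yields

$$z_S^TPf=\sum_{l<n}\xi_S(l)(f_l-f_{l+1})+\xi_S(n)f_n .$$

By (9), the first terms contribute $\lesssim N^2\mathcal E(f)$ to the sum of squares. There are fewer than $N$ boundary terms, and each has square $\lesssim f_n^2\lesssim N\mathcal E(f)$ by (11). ∎

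### B. Lower levels: balancing the slow modes

We call the $N$ sets of Lemma 7 *groups*. Within a group, the DGUs around which charge lingers are placed near the root.

*Lemma 8:* (**Remaining levels**) The groups can be split completely so that

$$\sum_{S\text{ at depth}\ge j_0}(z_S^TPf)^2\lesssim\Lambda\,\mathcal E(f),\qquad f\in\mathcal F .$$

*Proof:* *Step 1: classes.* The matrix $H=e^{-\Lambda Y}$ is symmetric and entrywise nonnegative, with unit row sums. Put $F_i=He_i$, where $e_i$ is the $i$th unit vector, and $a_i=H_{ii}$. Since $\Lambda\ge t_*$, we have $\|a\|_{1,\infty}\le2$. Expanding in eigenvectors and using $t^2e^{-t}\le1$ for $t\ge0$ shows that Lemma 4 applies with $k=2$ and $\lambda=1/\Lambda$.

Rank the nodes of each group by decreasing $|F_i|$. Give the node of rank $v$ the *class* $\delta(i)=\lfloor\log_2v\rfloor$. Give class $0$ to the roots chosen in Lemma 7.

If $i$ has rank $v$, the cut-off $G$ with $r=|F_i|/2$ has length $r$ on at least $v$ nodes of its group. By (11), $vr^2\lesssim1/N+N/\Lambda\lesssim1/N$. The same argument for singletons covers the earlier roots. Therefore

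$$|F_i|^2\lesssim\frac{2^{-\delta(i)}}N,\qquad\#\{i\in\mathcal V:\delta(i)\le m\}\le2^{m+1}N. \tag{13}$$

*Step 2: random splits.* Complete the last class of each group with dummy nodes, so that every class $m$ present in it has $2^m$ members. The dummies will be leaves and are deleted at the end.

Measure the depth $\ell$ from the root of the group. A set $S$ at depth $\ell$ will contain exactly $2^{m-\ell}$ members of each class $m\ge\ell$ of its group, and no other nodes. Denote these members by $S_m$. The root of $S$ is the single member of $S_\ell$.

For $m>\ell$, pair the members of $S_m$ arbitrarily. Define

$$b_i=p_i\big(e_i,\ \sqrt{2^mN}\,F_i\big)\in\mathbb R^{2n},$$

with $b_i=0$ for dummies. This is the augmentation of [10]. By (13), $|b_i|\lesssim1$. Apply (F1) to the suitably scaled differences $b_i-b_{i'}$ of the pairs, independently for all $S$ and $m$. The two members of each pair receive opposite signs, so the class counts are maintained. Moreover, $\sum_{i\in S_m}z_ib_i$ has a proxy $\lesssim\mathbb I$.

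For any $\beta\in\mathbb R^n$, test this vector against $\big((f-H\beta)\mathbb 1_{S_m},\,\beta/\sqrt{2^mN}\big)$, where the product with $\mathbb 1_{S_m}$ is entrywise. The result is $\sum_{i\in S_m}z_ip_if_i$. Here and below, sums omit the dummies. It follows that the random functional $f\mapsto z_S^TPf$ on $\mathcal F$ has a proxy bounded by a constant times the quadratic form

$$
q_S=\sum_{m>\ell}q_{S,m},\qquad q_{S,m}(f)=\min_\beta\Big\{\sum_{i\in S_m}(f-H\beta)_i^2+\frac{\|\beta\|^2}{2^mN}\Big\}.
$$

*Step 3: selecting a level.* Taking $\beta=0$ and using (11) gives

$$q_S(f)\le\sum_{i\in S}f_i^2\lesssim N\mathcal E(f).$$

The form $q_S$ thus has rank at most $|S|\lesssim2^{-\ell}n/N$, and its trace relative to $\mathcal E$ is $\lesssim2^{-\ell}n$. Lemma 6 applies on $\mathcal F$ to all splits at depth $\ell$, with

$$\Omega=\sum_{S\text{ at depth }\ell}q_S+\big(2^{-\ell}n+N\log^3n\big)\mathcal E .$$

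Choose a successful outcome at each depth. There are $\lesssim\log n$ depths, and $n+N\log^4n\lesssim\Lambda$. It remains to prove that

$$\sum_Sq_S(f)\lesssim\Lambda\,\mathcal E(f). \tag{14}$$

*Step 4: summing the proxies.* Fix $d\ge1$ and consider the terms $q_{S,m}$ with $m-\ell=d$. The corresponding sets $S_m$ are disjoint, and for each $m$ there are at most $2^{m-d}N$ of them.

Let $f^{(d)}$ be the component of $f$ on the eigenvalues of $Y$ larger than $d/(8\Lambda)$. Then

$$f=f^{(d)}+H\beta,\qquad\|\beta\|^2\le e^{d/4}\|f\|^2 .$$

In $q_{S,m}$, use the vector $\beta^{(m)}$ that equals $\beta$ on the classes $m-d,\dots,m+d$ and vanishes elsewhere. For a node $i$ of class $m$,

$$(f-H\beta^{(m)})_i=f^{(d)}_i+\big((K+K^T)\beta\big)_i,$$

where $K_{ii'}=H_{ii'}$ if $\delta(i')<\delta(i)-d$, and $K_{ii'}=0$ otherwise.

The column sums of $K$ are at most one. By Cauchy–Schwarz and (13), its $i$th row sum is at most $|F_i|(2^{\delta(i)-d}N)^{1/2}\lesssim2^{-d/2}$. Hence $\|K\|^2\lesssim2^{-d/2}$. Also, $\sum_m\|\beta^{(m)}\|^2\le(2d+1)\|\beta\|^2$. Altogether,

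$$
\sum_{m-\ell=d}q_{S,m}(f)\lesssim\|f^{(d)}\|^2+\big(2^{-d/2}+(2d+1)2^{-d}\big)e^{d/4}\|f\|^2 .
$$

An eigenvalue $\lambda_k$ occurs in $f^{(d)}$ for at most $8\Lambda\lambda_k$ values of $d$. Thus $\sum_d\|f^{(d)}\|^2\le8\Lambda\mathcal E(f)$. Since $e^{1/4}<\sqrt2$, the other terms sum to $\lesssim\|f\|^2\lesssim\Lambda\mathcal E(f)$. This proves (14). ∎

We can now state the first main result.

*Theorem 1:* (**A fast binary tree**) Let Assumption 1 hold. There is a communication tree with at most three links per DGU such that, for every $\gamma>0$, the gains $\gamma_{ij}=\gamma/3$ give

$$\tau\lesssim\frac1{\lambda_2}+\frac1\gamma\Big(n+\frac1{\lambda_2}+t_*\Big).$$

A randomized algorithm finds it from $Y$, $W$ and $\kappa$, with an expected number of arithmetic operations and eigendecompositions polynomial in $n$.

*Proof:* Lemmas 5, 7 and 8, together with (5), give $J\lesssim\Lambda$ for unit gains. Multiplying the gains by $\gamma/3$ makes the tree admissible and multiplies $J$ by $3/\gamma$. Lemma 1 gives the bound.

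The construction works with any number in $[\Lambda,2\Lambda]$ in place of $\Lambda$, and such a number is found by doubling. Each level is sampled in polynomial time and succeeds with probability at least $1/2$. Success is a matrix inequality that can be checked, so a level is resampled until it holds. ∎

*Remark 1:* (**Uncertain lines**) Line data are used only to choose the links, and (4) is stable whether or not they are correct. If the true conductance matrix lies between $Y/c$ and $cY$, then by (6) the value of $J$ of every graph changes by at most a factor $c$.

## V. A LOWER BOUND FOR ALL TREES

Since $J$ is inversely proportional to the gains, we normalize $\gamma=1$. In Lemmas 9–11, $\mathcal L_c$ is the Laplacian of an arbitrary admissible tree. The only property of trees that we need is the following weighted form of a familiar separator bound.

*Lemma 9:* (**Slow modes of a tree**) Let $\nu\in\mathbb R^n_{\ge0}$ have total mass $\bar\nu>0$, and let $j\ge1$ be an integer with $4j\max_i\nu_i\le\bar\nu$. There is a subspace of dimension $j$ on which $\sum_i\nu_iy_i^2$ is positive definite and

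$$y^T\mathcal L_cy\le\frac{32j}{\bar\nu}\sum_i\nu_iy_i^2 .$$

*Proof:* Put $\eta=\bar\nu/(4j)$ and root the tree. While the remaining mass exceeds $\eta$, mark a lowest node whose remaining subtree has mass above $\eta$, and discard that subtree. At most $4j$ nodes are marked.

Now cut all links of the original tree at the marked nodes. Their total gain is at most $4j$, and each resulting component has mass at most $\eta$. Merge the components greedily into $2j$ sets, each of mass at least $\eta$.

The normalized indicators of these sets are orthonormal for $\nu$. On their span, the form $y^T\mathcal L_cy$ has trace at most $8j/\eta$. Its $j$ smallest eigenvalues are therefore at most $8/\eta=32j/\bar\nu$. ∎

For $\lambda\ge\lambda_2$, let $a_i^{(\lambda)}=\sum_{0<\lambda_k\le\lambda}\phi_k(i)^2$. This is the participation of DGU $i$ in the electrical modes up to $\lambda$. The next lemma shows that a tree cannot handle many such modes at once.

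*Lemma 10:* (**Cost of many slow modes**) For all $\lambda\ge\lambda_2$,

$$\log\|a^{(\lambda)}\|_{1,\infty}\lesssim1+\lambda J .$$

*Proof:* Write $a=a^{(\lambda)}$ and $k=\|a\|_{1,\infty}=s\,a_{(s)}$. We may assume $k\ge8$. Note that $s\ge k$, because $a_i\le1$.

*Step 1: test functions with nonnegative correlations.* Let $\Pi$ be the spectral projector of $Y$ for $(0,\lambda]$, and put $F_i=\Pi e_i$. Lemma 4 applies. Let $G$ be the cut-off with $r=\frac12\sqrt{a_{(s)}}$, and put $\nu_i=|G_i|^2$. Then

$$\max_i\nu_i=r^2,\qquad\bar\nu\ge sr^2=k/4,\qquad\mathcal E(G)\le2\lambda k .$$

On the support of $\nu$, let $\omega_i=F_i/|F_i|$. Since $|F_i|>r$ there,

$$r^2\sum_{\nu_i>0}\omega_i\omega_i^T\preceq\sum_iF_iF_i^T=\Pi\preceq\mathbb I. \tag{15}$$

Define the matrices $\Phi_i=\sqrt{\nu_i}\,\omega_i\omega_i^T$, with $\Phi_i=0$ off the support. In the Frobenius inner product, $\langle\Phi_i,\Phi_{i'}\rangle\ge0$ and $|\Phi_i|^2=\nu_i$. The inequality $1-t^2\le2(1-t)$, applied to $t=\omega_i^T\omega_{i'}$, gives $|\Phi_i-\Phi_{i'}|^2\le2|G_i-G_{i'}|^2$. Hence $\mathcal E(\Phi)\le4\lambda k$.

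Let $Z$ be the unit matrix in the direction of $\sum_ip_i\Phi_i$, in the Frobenius norm. Put $g_i=\langle Z,\Phi_i\rangle$ and $\Phi_i'=\Phi_i-g_iZ$. Every entry of $\Phi'$, viewed as a function of $i$, belongs to $\mathcal F$, and $\mathcal E(\Phi')\le4\lambda k$. By (15),

$$\sum_{\nu_i>0}\frac{g_i^2}{\nu_i}=\sum_{\nu_i>0}(\omega_i^TZ\omega_i)^2\le\sum_{\nu_i>0}|Z\omega_i|^2\le\frac1{r^2}. \tag{16}$$

*Step 2: grounding the tree.* Let $\mu=1/(kr^2)=4s/k^2$ and $D=(\mathcal L_c+\mu\operatorname{diag}\nu)^{-1}$. As the inverse of a positive definite matrix with nonpositive off-diagonal entries, $D$ is entrywise nonnegative. Moreover,

$$x^TDx=\max_y\Big\{2x^Ty-y^T\mathcal L_cy-\mu\sum_i\nu_iy_i^2\Big\}.$$

Dropping the last term shows that $x^TDx\le x^T\mathcal L_c^+x$ for $x\perp\mathbb 1$. Dropping the middle term and using (16) shows that $(Pg)^TDPg\le\kappa^2/(\mu r^2)=\kappa^2k$.

Apply (6) to all entries of $\Phi'$ and add the results:

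$$
4\lambda kJ\ \ge\ \sum_{i,i'}D_{ii'}p_ip_{i'}\big(\langle\Phi_i,\Phi_{i'}\rangle-g_ig_{i'}\big)\ \ge\ \kappa^{-2}\sum_i\nu_iD_{ii}-\kappa^2k. \tag{17}
$$

*Step 3: the logarithm.* The sum $\sum_i\nu_iD_{ii}$ is the trace of $D\operatorname{diag}\nu$, whose eigenvalues are nonnegative. For $j\le s/4$, Lemma 9 and the min-max principle show that the $j$th largest is at least $(128j/k+\mu)^{-1}$. Since $s/k\ge1$,

$$
\sum_i\nu_iD_{ii}\ge\frac k{128}\sum_{1\le j\le s/4}\frac1{j+s/k}\ge\frac k{128}\log\frac{s/4}{2s/k}=\frac k{128}\log\frac k8 .
$$

Insert this in (17) and divide by $k$. ∎

*Lemma 11:* (**Three obstructions**) $J\gtrsim n+1/\lambda_2+t_*$.

*Proof:* Lemma 2 gives $J\gtrsim1/\lambda_2\gtrsim1$, and hence $J\gtrsim n$ when $n<8$.

For $n\ge8$, Lemma 9 with $\nu=\mathbb 1$ and $j=2$ gives a unit vector $x\perp\mathbb 1$ with $x^T\mathcal L_cx\le64/n$. By (7), $x^T\mathcal L_c^+x\ge n/64$. The vector $f=Wx$ lies in $\mathcal F$ and has $\mathcal E(f)\lesssim1$, so $J\gtrsim n$.

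By Lemma 10 and $\lambda_2J\gtrsim1$, there is $c=c(\kappa)$ such that $c\lambda_2J\ge1$ and $\|a^{(\lambda)}\|_{1,\infty}\le e^{c\lambda J}$ for all $\lambda\ge\lambda_2$. Put $t=4cJ$. Grouping the eigenvalues into the intervals $[d\lambda_2,(d+1)\lambda_2)$ gives, entrywise,

$$h(t)\le\sum_{d\ge1}e^{-td\lambda_2}a^{((d+1)\lambda_2)} .$$

The $d$th term has $\|\cdot\|_{1,\infty}$ at most $e^{-2d}\le4^{-d}$. For any $s$, it therefore exceeds $2^{-d}/s$ at fewer than $2^{-d}s$ nodes. Outside the union of these sets, $h_i(t)\le1/s$. So fewer than $s$ nodes have $h_i(t)>1/s$, which means that $t_*\le4cJ$. ∎

This yields the second main result.

*Theorem 2:* (**Optimal order**) Let Assumption 1 hold and let $\gamma>0$. The infima of $\tau$ over admissible trees and over all admissible graphs satisfy, respectively,

$$
\tau_{\rm tree}\asymp\frac1{\lambda_2}+\frac1\gamma\Big(n+\frac1{\lambda_2}+t_*\Big),\qquad\tau_{\rm all}\asymp\frac1{\lambda_2}+\frac1{\gamma\lambda_2}.
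$$

In particular, the tree of Theorem 1 achieves Objective 1.

*Proof:* The first relation follows from Lemma 1, Lemma 11 and Theorem 1. The second follows from Lemmas 1 and 2. ∎

## VI. EXAMPLES

In this section $\gamma=1$ and all line resistances equal one. The ratings, capacitances and inductances are arbitrary within Assumption 1. Table I follows from Lemmas 1 and 2, Theorem 2 and the estimates below.

TABLE I. ORDER OF THE TIME CONSTANT

| Electrical network | Copy of the lines | Best tree | Best graph |
|---|---|---|---|
| Feeder or ring | $n^4$ | $n^2$ | $n^2$ |
| Square mesh | $n^2$ | $n$ | $n$ |
| Cubic mesh | $n^{4/3}$ | $n$ | $n^{2/3}$ |
| Trunk with laterals | $n^{8/3}$ | $n^{4/3}\log n$ | $n^{4/3}$ |

### A. Feeders and meshes

For a ring, and for a mesh of dimension $d\le3$ with equal sides, the explicit spectra give $\lambda_k\asymp(k/n)^{2/d}$ for $k\ge2$, with $d=1$ for the ring. By (8), $t_*\lesssim1/\lambda_2\asymp n^{2/d}$. This gives the first three rows.

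*Remark 2:* (**An explicit illustration**) The benefit of not following the lines can be checked by hand on a ring. Let $n'<n$ be consecutive Fibonacci numbers and $W=\mathbb I$. Link DGU $i$ to DGU $i+n'$ modulo $n$, with gain $1/2$, so that the communication graph is again a ring. Both Laplacians are circulant, and

$$1/J=\min_{0<l<n}8\sin^2(\pi l/n)\sin^2(\pi ln'/n).$$

The distances of $l/n$ and $ln'/n$ from the integers have product $\gtrsim1/n$, a classical property of Fibonacci lattices [15, Ch. 5]. Thus $J\lesssim n^2$. Relabeling the same communication ring reduces the time constant from order $n^4$ to order $n^2$.

### B. Radial networks

For any radial network, Lemma 9 applied to $Y/\kappa$ gives $1/\lambda_2\gtrsim n$. By (8) and Theorem 2, $\tau_{\rm tree}\lesssim\tau_{\rm all}\log n$. This logarithm cannot be removed.

Consider a trunk of $q$ DGUs, each feeding a lateral path of $q^2$ further DGUs, so that $n\asymp q^3$. The Poincaré inequalities on the laterals and on the trunk give $1/\lambda_2\lesssim q^4$. A test function that grows linearly along one lateral, and with opposite sign along another, gives the reverse bound.

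Let $Y_A$ be the principal submatrix of $Y$ for a lateral $A$. Its smallest eigenvalue is of order $q^{-4}$. The corresponding unit eigenvector is a quarter sine wave, whose squared entries are $\gtrsim q^{-2}$ on the outer half of $A$. On $A$ we have $e^{-tY}\ge e^{-tY_A}$ entrywise. Hence at least $q^3/2$ nodes satisfy

$$h_i(t)\ge c_1q^{-2}e^{-c_2t/q^4}-1/n,$$

with absolute constants $c_1,c_2>0$. At $t=t_*$ the right-hand side must be at most $2/q^3$. For large $q$ this forces $t_*\gtrsim q^4\log q$, which matches (8) and gives the last row of Table I.

## VII. CONCLUSIONS

For DC microgrids with bounded parameters and a gain budget at each DGU, we have determined the optimal order of the sliding time constant over communication trees, on every electrical topology. Three terms limit a tree: the number of DGUs, the electrical relaxation time and the dispersion time. A binary tree computed in expected polynomial time meets all three limits simultaneously.

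The constants have not been optimized, so the results describe scaling rather than tuning for small systems. The reaching phase, communication delays and the physical length of the links are not accounted for. A natural next problem is to quantify how the optimum moves from $\tau_{\rm tree}$ to $\tau_{\rm all}$ as links are added.
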